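# On the Best Nash Approximation Available to Stable Q-Learning in Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration stabilises the Q-Learning Dynamics in network polymatrix games, but it also moves their rest points away from Nash Equilibria. Hussain, Leonte, Belardinelli and Piliouras proposed to recover accuracy by tuning each agent's exploration rate centrally. We determine how much such tuning can guarantee. We treat the continuous-time dynamics, under schedules which may depend on the whole game but end with constant rates.

Let $L=\frac12\sigma_I\|G\|_2$, where $\sigma_I$ is the intensity of identical interests and $G$ is the adjacency matrix. With at most $n$ actions per agent, the optimal worst-case Nash approximation is exactly $\kappa_nL$. Here $\kappa_n$ is an explicit maximum over the simplex, with $\kappa_2\approx0.107$ and $\kappa_n=\frac4{27}\ln n+O(1)$. The guarantee of Hussain et al. can therefore be improved by a factor tending to $27/4$, and no further. The matching examples are rings. For $n\ge7$, a lower bound of the same order holds on every connected network.

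When payoffs are instead normalised to $[0,1]$, the optimal guarantee is $1-\Theta(1/\ln^2n)$ as $n\to\infty$, even with two players.

**Keywords:** Multi-Agent Learning, Quantal Response Equilibrium, Lower Bounds

## 1 Introduction

Independent learners need not settle at an equilibrium. They can cycle in small games [7, 8], and chaos becomes more common as players are added [6]. Exploration is a standard remedy. Hussain et al. [1] showed that, in network games, Q-Learning converges once exploration exceeds a threshold set by the payoffs and the network. Its limit is a Quantal Response Equilibrium (QRE), which is only an approximate Nash Equilibrium.

To improve this approximation, they proposed a centralised scheme. It repeatedly lowers the exploration rate of the agent with the largest regret, and stops when learning no longer converges. The scheme performs well in their experiments, but no improved guarantee is proved for it.

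A sharp convergence threshold would not tell us how good such a scheme can be. A designer who knows the game chooses one rate per agent, and may find stable equilibria far below any uniform threshold. We therefore ask:

> *How close to a Nash Equilibrium can stable Q-Learning be brought, if every exploration rate is chosen in the best way for the game at hand?*

**Model and Contribution.** We study the continuous-time Q-Learning Dynamics under schedules which end with constant rates. Agents have at most $n$ actions. Write $W_n=W((n-1)/e)$, where $W$ is the Lambert function. Our first results give the last two rows of the following table, each with a matching lower bound.

| Choice of rates | Worst-case guarantee | $n=2$ | $n\to\infty$ |
|---|---|---|---|
| Condition (C3) of [1] | $W_nL$ | $0.278L$ | $\sim L\ln n$ |
| Best shared rate | $\frac12W_nL$ | $0.139L$ | $\sim\frac12L\ln n$ |
| Best individual rates | $\kappa_nL$ | $0.107L$ | $\sim\frac4{27}L\ln n$ |

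The last row is achieved by levelling the agents' regrets. For its lower bound, we construct ring games in which every more accurate QRE is unstable, for all rate vectors at once. For $n\ge7$ we also prove a lower bound on every connected network, asymptotically within a factor $16/9$ of $\kappa_nL$.

For payoffs in $[0,1]$, we show that the optimal guarantee is $1-\Theta(1/\ln^2n)$. No constant approximation below the trivial value $1$ can therefore be guaranteed, even in two-player games. In those games a $(\frac13+\delta)$-approximation can be computed in polynomial time [19].

**Related Work.** The closest work is [1], from which we take the model, the parameter $\sigma_I$ and the formula for the regret at a QRE. Leonte et al. [2] extend its convergence analysis to random networks. Lyapunov arguments for convergence under sufficient exploration appear in [3, 4]. Wang [5] doubles the certified stability region of logit systems by using the exact norm of the softmax covariance. Our upper bound for a shared rate follows from these ideas and serves only as a baseline. Individual rates improve on it for every $n$.

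Mixed equilibria are known to be unstable under small smoothing in broad classes of games [9, 10]. Those results do not quantify the accuracy that remains available. Milionis et al. [11] show that, in some games, no continuous deterministic dynamic converges globally to the $\epsilon$-Nash Equilibria, with $\epsilon$ numerically up to about $0.09$. Our lower bounds concern Q-Learning only. However, they apply to almost every initial condition, allow $\epsilon$ to approach $1$, and come with matching upper bounds.

Several ingredients are borrowed. Following equilibria through Browder's theorem [14] is standard in homotopy methods [12, 13]. QRE whose noise levels depend on the equilibrium appear, with a different rule, in [15]. Our examples build on the games of Shapley [7], Jordan [8] and Sato et al. [16]. They also use the instability of long negative feedback loops [17] and the sensitivity of logit choice to duplicated actions [18].

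## 2 Preliminaries

### 2.1 Game Model

A network polymatrix game has $N$ agents on a simple undirected graph with adjacency matrix $G$. Agent $k$ has $n_k$ actions, where $2\le n_k\le n$, and plays a mixed strategy $x_k$. The set of joint strategies is $\Delta$. Each edge carries matrices $A^{kl},A^{lk}$. The rewards, payoff and regret of agent $k$ are
$$r_k(x)=\sum_{l:\,G_{kl}=1}A^{kl}x_l,\qquad u_k(x)=\langle x_k,r_k(x)\rangle,\qquad \epsilon_k(x)=\max_ir_{ki}(x)-u_k(x).$$
A joint strategy is an *$\epsilon$-NE* if every regret is at most $\epsilon$. Throughout, $\epsilon>0$. The game has *payoffs in $[0,1]$* if $0\le u_k\le1$ on $\Delta$ for all $k$. We put
$$\sigma_I=\max_{G_{kl}=1}\|A^{kl}+(A^{lk})^\top\|_2,\qquad L=\tfrac12\sigma_I\|G\|_2 .$$

**Definition 2.1 (QRE).** A joint strategy $x$ is a QRE for the rates $T\in(0,\infty)^N$ if $x_k=\operatorname{softmax}(r_k(x)/T_k)$ for all $k$.

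For a probability vector $p$, define
$$\mathcal A(p)=\max_i\ln p_i-\sum_ip_i\ln p_i,\qquad C(p)=\operatorname{diag}(p)-pp^\top,\qquad \lambda(p)=\|C(p)\|_2 .$$
All three are continuous on the closed simplex. At a QRE, $r_k-T_k\ln x_k$ is a constant vector. This gives the identity of [1],
$$\epsilon_k(x)=T_k\,\mathcal A(x_k).\tag{1}$$

### 2.2 Learning Model

The Q-Learning Dynamics on the interior of $\Delta$ are
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-u_k(x)+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$
Their rest points are the QRE. We call a QRE *stable* if all eigenvalues of the Jacobian there have negative real part. We call it *unstable* if some eigenvalue has positive real part.

A *schedule* runs (QLD) with finitely many rate vectors in turn, for prescribed times, and keeps the last one forever.

**Definition 2.2.** In a given game, an accuracy $\epsilon$ is

- *attainable* if there is an $\epsilon$-NE $\bar x$ with the following property. For each compact set of interior initial conditions, some schedule makes all of them converge to $\bar x$, and $\bar x$ is a stable QRE for the final rates.
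- *blocked* if, for every $T\in(0,\infty)^N$, every QRE which is an $\epsilon$-NE is unstable.

We add *with a shared rate* when only vectors with $T_1=\dots=T_N$ are considered.

If $\epsilon$ is blocked, then under any schedule the initial conditions which converge to an $\epsilon$-NE have measure zero (Appendix A.2). The same therefore holds for any adaptive scheme which selects among countably many schedules.

## 3 Optimal Accuracy of Stable Q-Learning in Network Games

Our main result is stated in terms of
$$\kappa_n=\max_p\ \lambda(p)\,\mathcal A(p),$$
where $p$ ranges over probability vectors of length $n$. The first factor measures how much exploration an agent playing $p$ may need for stability. By (1), the second is the regret caused by each unit of exploration. All proofs are in the Appendix.

**Theorem 3.1.** *Let $n\ge2$.*

1. *In every network game with at most $n$ actions per agent, every $\epsilon>\kappa_nL$ is attainable.*
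2. *For every $\epsilon<\kappa_n$ there is a game on a ring, with at most $n$ actions per agent and $L=1$, in which $\epsilon$ is blocked.*

Rescaling the payoffs gives part 2 for any $L>0$.

**Lemma 3.2.** *We have $\max_p\mathcal A(p)=W_n$, $\max_p\lambda(p)=\frac12$, $\kappa_n<\frac12W_n$, and*
$$\tfrac4{27}\ln\tfrac{n-1}2\le\kappa_n\le\tfrac4{27}\ln n+\tfrac1e .$$

*Remark.* Condition (C3) of [1], stated there for identical edge games, is $T_k>L$. By (1), it guarantees any accuracy above $W_nL$. Since $W_n\sim\ln n$, the ratio $W_n/\kappa_n$ tends to $27/4$.

Only a factor of two of this gain is available if all agents must use the same rate.

**Proposition 3.3.** *Consider games with at most $n$ actions per agent. Every $\epsilon>\frac12W_nL$ is attainable with a shared rate. For every $\epsilon<\frac12W_n$, there is a game with $L=1$ in which $\epsilon$ is blocked with a shared rate.*

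The dependence on $\|G\|_2$ cannot be improved on any network.

**Theorem 3.4.** *Let $G$ be any connected network with $N\ge2$, and let $n\ge7$. For every*
$$\epsilon<\tfrac1{12}\,L\ln\tfrac{n-3}3,\qquad L=\tfrac12\|G\|_2,$$
*there is a game on $G$, with $n$ actions per agent and $\sigma_I=1$, in which $\epsilon$ is blocked.*

*Remark.* For $n\ge7$, the optimal guarantee thus has order $\sigma_I\ln n$ on the ring, $\sigma_I\sqrt N\ln n$ on the star and $\sigma_IN\ln n$ on the full network.

### 3.1 Games with Bounded Payoffs

The games behind Theorem 3.4, and behind Theorem 3.1 when $n\ge3$, have a large zero-sum component, which $\sigma_I$ does not measure. Bounding the payoffs does not remove the obstruction.

**Theorem 3.5.**

1. *In every network game with at most $n$ actions per agent and payoffs in $[0,1]$, the accuracy $1-1/(W_n^2+2)$ is attainable.*
2. *There are absolute constants $c_0,n_0$ such that, for all $n\ge n_0$, the accuracy $1-c_0/\ln^2n$ is blocked in some two-player game with at most $n$ actions per agent and payoffs in $[0,1]$.*

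*Remark.* Part 2 is an asymptotic statement, and our constants are very large. It remains true if the two agents run (QLD) at arbitrary different speeds.

### 3.2 Updating Exploration Rates

Both upper bounds for individual rates come from one rule. Fix a cap $T_0>\max\{1,L/2\}$. For a level $s>0$, let
$$\tau_s(p)=\frac{s}{\max\{\mathcal A(p),\,s/T_0\}}.$$
Call $x$ *$s$-levelled* if it is a QRE for the rates $T_k=\tau_s(x_k)$. By (1), each agent then either has regret exactly $s$, or has rate $T_0$ and regret at most $s$.

**Proposition 3.6.** *If every $s$-levelled QRE with $s\ge\epsilon$ is stable, then $\epsilon$ is attainable.*

The schedule follows a connected set of levelled QRE. Unlike the scheme of [1], it may raise rates as well as lower them. We prove that it exists, but do not bound its length or the cost of finding it. Stability along the way is checked by two local conditions.

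**Lemma 3.7.** *A QRE $x$ is stable if either*

- **(S1)** *$T_k>L\,\lambda(x_k)$ for all $k$, or*
- **(S2)** *payoffs lie in $[0,1]$ and $T_k^2>u_k(x)$ for all $k$.*

## 4 Examples

We now define the games behind the lower bounds. We may give agent $k$ any constant reward vector $\beta$ without changing $\sigma_I$. To do so, add $\beta\mathbf1^\top$ to one matrix $A^{kl}$ and $-\mathbf1\beta^\top$ to $A^{lk}$. The second change shifts all rewards of $l$ equally, so it affects neither regrets nor (QLD).

**Biased Matching Ring.** Agents $1,\dots,N$ have two actions, and $t_k$ is the probability of the first. For parameters $b,c$, the reward differences $D_k=r_{k1}-r_{k2}$ are
$$D_1=2(b-t_N),\qquad D_k=2(t_{k-1}-c)\quad(k\ge2).$$
These arise from $A^{k,k-1}=\pm\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $A^{k-1,k}=0$, together with constant rewards. Hence $L=1$. For suitable $b,c$, small regret confines every $t_k$ to an interval on which the loop amplifies perturbations.

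**Pinned Ring.** Fix an interior joint strategy $p$. Let $\mathbf S$ be symmetric and $\mathbf Z$ antisymmetric, with blocks supported on the edges of a ring. For large $K$, set
$$A^{kl}=S^{kl}+K(I-\mathbf1p_k^\top)Z^{kl}(I-p_l\mathbf1^\top).\tag{2}$$
Then $A^{kl}+(A^{lk})^\top=2S^{kl}$ for every $K$. For suitable $\mathbf Z$, every approximate equilibrium lies near $p$, whatever the rates.

**Padded Sato Game.** Each agent has three active actions, with constant reward $2\epsilon$, and $n-3$ idle actions. Let $V$ be the plane of vectors which are supported on the active actions and sum to zero. Let $\Pi_V$ be the orthogonal projection onto $V$. Let $R$ rotate $V$ by a right angle and vanish on $V^\perp$. Apart from the constant rewards, every ordered pair of neighbours has
$$A^{kl}=\tfrac12\Pi_V+KR .$$
Thus $\sigma_I=1$ on any network.

**Layered Shapley Game.** Let $M$ be a large integer, and put
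$$\ell=\ln M,\qquad\delta=1/300,\qquad \theta=21000,\qquad \eta=1152/(\delta\ell^2).$$
Each of two agents has four groups of actions, of sizes
$$|O|=6M^{25},\qquad|S|=6\lceil \theta M^{25}/\ell\rceil,\qquad|P|=6M^{24},\qquad|Q|=6 .$$
Each of $S,P,Q$ is split into six equal classes indexed by $\mathbb Z_6$. An agent's payoff is as follows.

| own \ opponent | $O$ | $S$ | $P$ | $Q$ |
|---|---|---|---|---|
| $O$ | $0$ | $0$ | $0$ | $0$ |
| $S$ | $0$ | $\ast$ | $0$ | $0$ |
| $P$ | $1$ | $1$ | $\ast$ | $0$ |
| $Q$ | $1-\eta$ | $1-\eta$ | $1-\eta$ | $\ast$ |

In a cell marked $\ast$, agent 1 receives $1$ if its class equals the opponent's. Agent 2 receives $1$ if its class is the opponent's plus one. All other payoffs in these cells are $0$.

## 5 Conclusion

For schedules which end with constant rates, we found the exact worst-case accuracy of (QLD) in terms of $\sigma_I\|G\|_2$ and the number of actions. For payoffs in $[0,1]$, we found the order of its distance from the trivial bound.

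Three questions remain open: the exact constant on a fixed network, the worst case of the greedy scheme of [1] itself, and whether a levelling schedule can be found efficiently.

## A Preliminaries

### A.1 Standard Tools

- **(T1)** Let $F:[a,b]\times\Delta\to\Delta$ be continuous. Then $\{(s,x):F(s,x)=x\}$ has a connected subset which meets both $s=a$ and $s=b$ [14, 13].
- **(T2)** Let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$, with everywhere invertible derivative. The set of points whose iterates converge to a fixed point at which $Df$ has an eigenvalue of modulus above $1$ has measure zero [20, Theorem 2].
- **(T3)** Let matrices $B_j$ converge to $B$, and let $v$ be a unit eigenvector for a simple eigenvalue of $B$. For large $j$, the matrix $B_j$ has a simple eigenvalue with a unit eigenvector $v_j$, such that $v_j\to v$.
- **(T4)** If a polynomial $\sum_ja_j\mu^j$ has positive coefficients and no root with positive real part, then $a_1a_2\ge a_0a_3$. This is the second Routh–Hurwitz inequality for the reversed polynomial.

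### A.2 Linearisation

Let $H_k\subset\mathbb R^{n_k}$ be the vectors with zero sum. Let $H=\bigoplus_kH_k$, and let $\Pi$ be the orthogonal projection onto $H$. Write $\mathbf A=(A^{kl})$, $\mathbf S=\frac12(\mathbf A+\mathbf A^\top)$, $\mathbf T=\bigoplus_kT_kI$ and $C_x=\bigoplus_kC(x_k)$. For interior $x$, the matrix $C_x$ is positive definite on $H$ and vanishes on $H^\perp$.

In the coordinates $y=\Pi\ln x$, (QLD) becomes
$$\dot y=\Pi\mathbf Ax-\mathbf Ty,\qquad x_k=\operatorname{softmax}(y_k).$$
Forward orbits are bounded in $y$, so any limit is a QRE. The time-$t$ maps are diffeomorphisms of $H$. Applying (T2) to the time-one map of the last stage proves the claim after Definition 2.2.

The Jacobian on $H$ is $\Pi\mathbf AC_x-\mathbf T$. It is similar to
$$J=C_x^{1/2}\mathbf AC_x^{1/2}-\mathbf T .$$
If $Jv=\mu v$ with $\|v\|=1$, then
$$\operatorname{Re}\mu=v^*C_x^{1/2}\mathbf SC_x^{1/2}v-\sum_kT_k\|v_k\|^2.\tag{3}$$
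Finally, every vector $w$ satisfies
$$w^*\mathbf Sw\le\tfrac12\sigma_I\sum_{k,l}G_{kl}\|w_k\|\|w_l\|\le L\|w\|^2.\tag{4}$$

### A.3 Proof of Lemma 3.2

By continuity, it suffices to prove the upper estimates on $\mathcal A$ and $\lambda$ for $p_1\ge p_2\ge\dots\ge p_n>0$. With $d_i=\ln(p_1/p_i)$,
$$\mathcal A(p)-W_n=p_1\sum_ie^{-d_i}(d_i-W_n)\le p_1\left(-W_n+(n-1)e^{-W_n-1}\right)=0 .$$
Equality holds when $d_i=1+W_n$ for all $i\ge2$. This recovers the maximum computed in [1].

We next show that
$$\lambda:=\lambda(p)\le p_1(1-p_1+p_2).\tag{5}$$
The right side is at least $p_2$, so assume $\lambda>p_2$. A top eigenvector $v$ has zero sum and satisfies $(p_i-\lambda)v_i=p_i\langle p,v\rangle$. If $\langle p,v\rangle=0$, then $v_i=0$ for $i\ge2$, and hence $v=0$. We may therefore take $\langle p,v\rangle=1$. Then
$$\frac{p_1}{p_1-\lambda}=v_1=\sum_{i\ge2}\frac{p_i}{\lambda-p_i}\le\frac{1-p_1}{\lambda-p_2}.$$
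All terms are positive, and rearranging gives (5).

In particular, $\lambda\le2p_1(1-p_1)\le\frac12$. On the closed simplex, equality holds only at $(\frac12,\frac12,0,\dots,0)$, where $\mathcal A=0$. Hence $\kappa_n<\frac12W_n$.

Put $m=1-p_1-p_2$. Then
$$\mathcal A(p)\le-\sum_{i\ge2}p_i\ln p_i\le\tfrac1e+m\ln\tfrac nm\le m\ln n+\tfrac2e .$$
By (5), $\lambda m\le p_1(1-p_1)^2\le\frac4{27}$. This gives the upper bound on $\kappa_n$.

The lower bound is trivial for $n=2$. For $n\ge3$, take $p_1=\frac13$ and all other entries equal. Then $\lambda\ge C(p)_{11}=\frac29$ and $\mathcal A=\frac23\ln\frac{n-1}2$. ∎

## B Proofs of the Upper Bounds

**Lemma B.1** (cf. [3, 4, 5]). *For a shared rate $T>L/2$, the QRE is unique and globally asymptotically stable in the interior of $\Delta$.*

*Proof.* A QRE $\bar x$ exists by Brouwer's theorem. By (4),
$$\frac d{dt}\sum_k\mathrm{KL}(\bar x_k\|x_k)=(x-\bar x)^\top\mathbf S(x-\bar x)-T\langle x-\bar x,\ln x-\ln\bar x\rangle\le(L-2T)\|x-\bar x\|^2 .$$
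Here we used Pinsker's inequality, and $\|v\|_1^2\ge2\|v\|_2^2$ for $v\in H_k$. The divergence has compact sublevel sets in the interior of $\Delta$, and the claim follows. ∎

**Proof of Lemma 3.7.** Under (S1), equations (3) and (4) give
$$\operatorname{Re}\mu\le\sum_k\big(L\lambda(x_k)-T_k\big)\|v_k\|^2<0 .$$

Assume (S2), and let $(\Pi\mathbf AC_x-\mathbf T)f=\mu f$ with $f\ne0$. Regard $f_l$ as a complex random variable under $x_l$. Scale $f$ so that the largest variance is $1$, and let agent $k$ attain it.

Fix an action $i$ of agent $k$. For each neighbour $l$, let $X_l=A^{kl}_{ij}-\min_{j'}A^{kl}_{ij'}$, where $j\sim x_l$. Let $w_l$ be the largest value of $X_l$. Since payoffs lie in $[0,1]$, we have $\sum_lw_l\le1$ and $\sum_l\mathbb EX_l\le r_{ki}(x)$. Also $\operatorname{Var}X_l\le w_l\mathbb EX_l$. Applying Cauchy–Schwarz twice,
$$|(\mathbf AC_xf)_{ki}|=\Big|\sum_l\operatorname{Cov}(X_l,f_l)\Big|\le\sum_l\sqrt{w_l\,\mathbb EX_l}\le\sqrt{r_{ki}(x)} .$$
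The vector $(\mu+T_k)f_k$ differs from $(\mathbf AC_xf)_k$ by a constant. Taking variances under $x_k$ gives
$$|\mu+T_k|^2\le\sum_ix_{ki}r_{ki}(x)=u_k(x)<T_k^2 .$$
Hence $\operatorname{Re}\mu<0$. ∎

**Proof of Proposition 3.6.** Choose $s_0>\max\{\epsilon,T_0W_n\}$. Apply (T1) on $[\epsilon,s_0]$ to the continuous map
$$F(s,x)_k=\operatorname{softmax}\big(r_k(x)/\tau_s(x_k)\big).$$
Replacing each $s$ by the corresponding rates gives a connected set $\Gamma$ of pairs $(T,x)$, in each of which $x$ is a stable QRE for $T$. The set $\Gamma$ contains an $\epsilon$-NE. Since $\tau_{s_0}\equiv T_0$, it also contains the globally attracting QRE of Lemma B.1.

Call two pairs *linked* if the equilibrium of each lies in the basin of attraction of the other. We claim that every $(T,x)\in\Gamma$ has a neighbourhood in $\Gamma$ whose members are all linked.

Work in the $y$-coordinates. By Lyapunov's theorem, there is an inner product in which the Jacobian at $(T,x)$ has negative definite symmetric part. This persists, uniformly, for all nearby rates and on a ball of some radius $3\rho$ about $x$. Take two pairs with such rates, whose equilibria lie within $\rho$ of $x$. The ball of radius $2\rho$ about either equilibrium lies in the larger ball, so it is contracted to its centre. It also contains the other equilibrium. This proves the claim.

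Since $\Gamma$ is connected, a finite chain of linked pairs joins the globally attracting QRE to the $\epsilon$-NE. Basins are open, and attraction is uniform on their compact subsets. We may therefore run each rate vector until the image of the given compact set lies in the next basin. ∎

**Proof of Theorem 3.1, part 1.** Let $x$ be $s$-levelled with $s>\kappa_nL$. For each agent, either $T_k=T_0>L\lambda(x_k)$, or
$$T_k\mathcal A(x_k)=s>L\lambda(x_k)\mathcal A(x_k).$$
Thus (S1) holds, and Proposition 3.6 applies. ∎

**Proof of Theorem 3.5, part 1.** Let $\epsilon=1-1/(W_n^2+2)$, and let $x$ be $s$-levelled with $s\ge\epsilon$. An agent at the cap has $T_k^2>1\ge u_k$. Any other agent has regret $s$, so $u_k\le1-\epsilon$ and $T_k\ge\epsilon/W_n$. Since $(W_n^2+1)^2>W_n^2(W_n^2+2)$, we have $\epsilon^2/W_n^2>1-\epsilon$. Thus (S2) holds, and Proposition 3.6 applies. ∎

## C Proofs of the Network Lower Bounds

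### C.1 Proof of Theorem 3.1, Part 2, for $n=2$

Let $\xi(t)=\ln\frac t{1-t}$ and $\phi(t)=t(1-t)\xi(t)$. Then
$$\kappa_2=\max_{1/2\le t<1}2(1-t)\phi(t).$$
Let $t_*$ be a maximiser. On $[\frac12,1)$, the derivative $\phi'=1-(2t-1)\xi$ decreases strictly from $1$. Hence $\phi$ is concave there, and $c:=t_*-\phi(t_*)$ lies in $(\frac12,t_*)$.

Since $2(t_*-c)(1-t_*)=\kappa_2>\epsilon$, we can choose $b\in(c,t_*)$ with
$$2(b-c)(1-b)>\epsilon .$$
The function $\phi(t)-(t-c)$ is concave, positive at $c$ and zero at $t_*$. It is therefore positive on $[c,b]$, and some $\gamma\in(0,1)$ satisfies
$$2(t-c)+\gamma\le2(1-\gamma)\phi(t)\qquad(c\le t\le b).\tag{6}$$
Take the Biased Matching Ring with these $b,c$. Consider any QRE, for any rates, which is an $\epsilon$-NE.

*Confinement.* If $D_k\le0$, then $t_k\le\frac12<c$. If $D_k\ge2(b-c)$, then $D_k(1-t_k)\le\epsilon$ forces $t_k>b$. So each of the properties $t_k\le c$ and $t_k\ge b$ passes from agent $k<N$ to agent $k+1$, and the two are exchanged from agent $N$ to agent $1$. Going once round the ring, either property would imply the other. Hence $c<t_k<b$ for all $k$.

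*Instability.* In the coordinates $\xi_k=\xi(t_k)$, the dynamics are $\dot\xi_k=D_k-T_k\xi_k$. The characteristic polynomial of the Jacobian is
$$\sum_ja_j\mu^j=\chi(\mu)+g,\qquad \chi(\mu)=\prod_k(\mu+T_k),\qquad g=\prod_k2t_k(1-t_k).\tag{7}$$
Put $\omega=\gamma/\xi(b)$. Since $T_k\xi_k=D_k$, inequality (6) gives
$$(T_k+\omega)\xi_k\le2(1-\gamma)\phi(t_{k-1})\qquad(k\ge2).$$
Also $(T_1+\omega)\xi_1\le2B\phi(t_N)$, for a constant $B$ depending only on $b,c$. Multiplying these inequalities and cancelling $\prod_k\xi_k$ gives $\chi(\omega)\le B(1-\gamma)^{N-1}g$. Consequently
$$a_1\le\chi(\omega)/\omega\le B\omega^{-1}(1-\gamma)^{N-1}a_0 .$$
For $j\ge1$, the ratio $a_j/\chi(0)$ is the $j$-th elementary symmetric function of the numbers $1/T_k$. Each of these numbers is at least $\xi(c)/2$, so $3a_3\ge(N-2)\,\xi(c)\,a_2/2$.

For large $N$, independently of the rates, we obtain $a_1a_2<a_0a_3$. By (T4), the QRE is unstable. ∎

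### C.2 Proof of Theorem 3.1, Part 2, for $n\ge3$

Choose an interior probability vector $\bar p$ of length $n$ with $\lambda(\bar p)\mathcal A(\bar p)>\epsilon$. Take a ring indexed by $\mathbb Z_N$, with $N$ odd. Agent $0$ has three actions and target $p_0=(\frac12,\frac14,\frac14)$. Every other agent has $n$ actions and target $p_k=\bar p$. In particular, $\mathcal A(p_k)>0$ for all $k$.

*The symmetric part.* Let $w_k\in H_k$ be a unit top eigenvector of $C(p_k)$. Let $E$ have blocks $E^{k,k+1}=w_kw_{k+1}^\top$ and no others. Put $\mathbf S=\frac12(E+E^\top)$, so that $\sigma_I=1$ and $L=1$ in (2).

The spectrum of $E-E^\top$ consists of the numbers $2\mathrm i\sin(2\pi j/N)$, $j\in\mathbb Z_N$, together with further zeros. As $N$ is odd, the eigenvalue with $j=1$ is simple. Its unit eigenvector has blocks $v_k=N^{-1/2}e^{2\pi\mathrm ik/N}w_k$. We fix $N$ so large that
$$v^*C_p^{1/2}\mathbf SC_p^{1/2}v>\sum_k\frac{\epsilon}{\mathcal A(p_k)}\|v_k\|^2.\tag{8}$$
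This is possible because the two sides tend to $\lambda(\bar p)$ and $\epsilon/\mathcal A(\bar p)$ respectively.

*The antisymmetric part.* Choose an orthonormal basis of each $H_k$. Pair up all the basis vectors, using

- one pair across each of the edges $(0,1),(2,3),\dots,(N-1,0)$, and
- $n-2$ pairs across each remaining edge.

This uses two vectors at agent $0$ and $n-1$ at every other agent, as required. Summing $ef^\top-fe^\top$ over the pairs $(e,f)$ gives an invertible antisymmetric operator $\Omega_1$ on $H$.

The determinant of $\Omega=E-E^\top+t\Omega_1$ is a nonzero polynomial in $t$. Fix a small $t\ne0$ for which $\Omega$ is invertible. By (T3), we may also assume that $\Omega$ has a simple eigenvalue whose unit eigenvector, again written $v$, satisfies (8). Put $\mathbf Z=C_p^{-1/2}\Omega C_p^{-1/2}$ on $H$, and $\mathbf Z=0$ on $H^\perp$.

*Confinement.* Suppose that, for a sequence $K\to\infty$, the game (2) has rates $T$ and a QRE $x$ which is an $\epsilon$-NE and is not unstable. Let $z=\mathbf Z(x-p)$. Up to a constant vector for each agent, $r(x)=\mathbf Sx+Kz$. Since $\langle x-p,z\rangle=0$,
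$$N\epsilon\ge\max_{x'\in\Delta}\langle x'-x,r(x)\rangle\ge K\max_{x'\in\Delta}\langle x'-p,z\rangle-O(1).$$
As $p$ is interior and $z\in H$, the last maximum is at least a fixed positive multiple of $\|z\|$. Hence $z\to0$. Since $\mathbf Z$ is invertible on $H$, we get $x\to p$.

*Instability.* By (1), $\limsup T_k\le\epsilon/\mathcal A(p_k)$. The rates are thus bounded, and $J/K\to\Omega$. By (T3), $J$ has unit eigenvectors tending to $v$. By (3) and (8), their eigenvalues eventually have positive real part. This is a contradiction, so $\epsilon$ is blocked for all large $K$. ∎

### C.3 Proof of Proposition 3.3

For the upper bound, take $T=\epsilon/W_n>L/2$. Lemma B.1 gives convergence, (S1) gives stability, and (1) gives the accuracy.

For the lower bound, take the Biased Matching Ring with $b=c=\frac12$. Following the sign of $t_k-\frac12$ round the ring shows that its only QRE has all $t_k=\frac12$. As in (7), the characteristic polynomial is $(\mu+T)^N+2^{-N}$. The QRE is therefore unstable whenever $T<T_*:=\frac12\cos(\pi/N)$.

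Add a disjoint edge whose agents have $n$ actions and constant rewards $(T_*(1+W_n),0,\dots,0)$. We still have $L=1$. The regret of these agents increases with $T$. By the equality case in Appendix A.3, it equals $T_*W_n$ at $T=T_*$. It remains to choose $N$ with $T_*W_n>\epsilon$. ∎

### C.4 Proof of Theorem 3.4

Take the Padded Sato Game, and put $\Lambda=\ln\frac{n-3}3>0$. Suppose that, for a sequence $K\to\infty$, it has rates $T$ and a QRE $x$ which is an $\epsilon$-NE and is not unstable. All constants below are independent of $K$.

Let $q_k$ be the mass on the active actions, and let $z_k=\Pi_Vx_k$. Identify $V$ with $\mathbb C$, so that $R$ is multiplication by $\mathrm i$. The variable part of the rewards is $h=(\frac12+\mathrm iK)Gz$. In the real inner product, $\langle z,h\rangle=\frac12\langle z,Gz\rangle$. Since $G$ is symmetric, $\langle z,Gz\rangle=O(\|Gz\|^2)$. Therefore
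$$\langle z,h\rangle=O(1)\qquad\text{and}\qquad\langle z,h\rangle=O(\|h\|^2/K^2).\tag{9}$$

The regret of agent $k$ is a sum of two nonnegative terms,
$$\epsilon_k(x)=2\epsilon(1-q_k)+\big(\max_ih_{ki}-\langle z_k,h_k\rangle\big).$$
Thus $q_k\ge\frac12$. Summing over $k$ and using (9) bounds each $\max_ih_{ki}$. Since $h_k$ has zero sum, $h=O(1)$. From $q_k\ge\frac12$ and the QRE equation,
$$T_k\le\big(2\epsilon+\max_ih_{ki}\big)/\Lambda\le\bar T\tag{10}$$
for a constant $\bar T$.

Let $m_k(\beta)$ be the mean of $h_{k1},h_{k2},h_{k3}$ under weights proportional to $e^{\beta h_{ki}}$. Then $\langle z_k,h_k\rangle=q_km_k(1/T_k)$ and $m_k(0)=0$. The derivative $m_k'$ is the corresponding variance, so it is nonnegative. For $0\le\beta\le1/\bar T$ the three weights are bounded below, so $m_k'(\beta)$ is at least a fixed positive multiple of $\|h_k\|^2$.

It follows that $\langle z,h\rangle$ is at least a fixed positive multiple of $\|h\|^2$. Together with (9), this forces $h=0$ for large $K$.

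The active actions are then equally likely, and (10) gives $T_k\le2\epsilon/\Lambda$. On $V$, the matrix $C(x_k)$ acts as the scalar $q_k/3$. So $V^N$ is invariant under $J$, and $J$ acts there as
$$\tfrac13\big(\tfrac12+\mathrm iK\big)G_q-\operatorname{diag}(T_k),\qquad(G_q)_{kl}=\sqrt{q_kq_l}\,G_{kl}.$$
Pass to a subsequence along which $q$ converges. By Perron–Frobenius, the top eigenvalue of the limiting $G_q$ is simple and at least $\frac12\|G\|_2=L$.

Apply (T3) to the displayed matrix divided by $K$, and take real parts as in (3). We obtain eigenvalues $\mu$ of $J$ with
$$\liminf\operatorname{Re}\mu\ge L/6-2\epsilon/\Lambda>0 .$$
This is a contradiction. ∎

## D Proof of Theorem 3.5, Part 2

Take the Layered Shapley Game with $M$ larger than a suitable absolute constant. Consider any QRE, for any rates, which is not unstable. We show that some agent has regret $1-O(\ell^{-2})$, with an absolute implied constant.

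Let $o_k,s_k,p_k,q_k$ be the masses that agent $k$ puts on the four groups, and let $g_k=p_k+q_k$. Put $\rho=|S|/|O|$, so that $\theta/\ell\le\rho\le2\theta/\ell\le1$. We write $l$ for the opponent of $k$.

**Step 1: the stability constraints.** Fix one of the groups $S,P,Q$. Let $\alpha_j$ and $\beta_j$ be the masses that agents 1 and 2 put on its class $j$. By the QRE equations, $\alpha_j$ is an increasing function of $\beta_j$, and $\beta_j$ is an increasing function of $\alpha_{j-1}$. These functions do not depend on $j$. The sequence $(\alpha_j)$ is therefore monotone and periodic, hence constant. So is $(\beta_j)$.

Let $m_1,m_2$ be the masses on this group, and let $\zeta=e^{\mathrm i\pi/3}$. Perturb $y_k$ by $f_k\zeta^j$ on class $j$ of the group, and by zero elsewhere. To first order, the mass of class $j$ changes by $m_kf_k\zeta^j/6$, and all group totals are unchanged. These perturbations form an invariant subspace of the Jacobian. Its eigenvalues there solve
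$$(\mu+T_1)(\mu+T_2)=\nu,\qquad\nu=\zeta^{-1}m_1m_2/36 .$$
One root is $-\frac12(T_1+T_2)+\sqrt{\frac14(T_1-T_2)^2+\nu}$. Since $(\operatorname{Re}\sqrt z)^2\ge\operatorname{Re}z$, this root has positive real part whenever $\operatorname{Re}\nu>T_1T_2$. Hence
$$s_1s_2,\quad p_1p_2,\quad q_1q_2\ \le\ 72\,T_1T_2.\tag{11}$$
Changing the agents' speeds multiplies $\nu$ and $T_1T_2$ in this criterion by the same factor. So (11) holds for arbitrary speeds.

The rewards of agent $k$ for the four groups are
$$r_O=0,\qquad r_S=\frac{s_l}6,\qquad r_P=o_l+s_l+\frac{p_l}6,\qquad r_Q=(1-\eta)(1-q_l)+\frac{q_l}6 .$$
These formulas and (11) are symmetric in the two agents, so we may relabel the agents below.

**Step 2: three estimates.**

*(a) If $T_k\ge2/\ell$, then $g_k\le2M^{-1/2}$.* Indeed, $g_k\le g_k/o_k\le(2/M)e^{1/T_k}$.

*(b) If $q_l\ge1-\delta$, then $p_k\le M^{-1/2}$.* Here $r_Q\ge\frac16=50\delta\ge50r_P$. If $r_P/T_k\le\ell/2$, then $p_k\le p_k/o_k\le M^{-1/2}$. Otherwise, $p_k\le p_k/q_k\le M^{24}e^{-49\ell/2}=M^{-1/2}$.

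*(c) If $q_l\le\frac12$ and $T_k\le1/(24\ell)$, then $o_k+s_k\le2/M$.* Here $r_P-r_S\ge(1-q_l)/6\ge\frac1{12}$. Hence $(o_k+s_k)/p_k\le2Me^{-2\ell}=2/M$.

**Step 3: some agent has $g_k\le\eta$.** Suppose that $g_1,g_2>\eta$. By (a), both rates are below $2/\ell$. Each product in (11) is then at most $288/\ell^2=\delta\eta/4$.

Since $s_k\ge\rho o_k$, we have $s_k\ge\frac\rho2(1-g_k)$. Therefore
$$(1-g_1)(1-g_2)\le1152/\theta^2<(\delta/2)^2 .$$
Relabel so that $g_1\ge1-\delta/2$.

We claim that $p_2\le\eta/2$. If $p_1\ge\delta/2$, this follows from $p_1p_2\le\delta\eta/4$. Otherwise $q_1\ge1-\delta$, and it follows from (b).

Thus $q_2>\eta/2\ge p_2$, and $q_1q_2\le\delta\eta/4$ gives $q_1<\delta/2$. Moreover, $1<q_2/p_2\le M^{-24}e^{1/T_2}$, so $T_2<1/(24\ell)$. By (c),
$$q_2\ge1-\eta/2-2/M\ge1-\delta .$$
Now (b) gives $p_1\le M^{-1/2}$. Hence $g_1<\delta/2+M^{-1/2}$, which contradicts $g_1\ge1-\delta/2$.

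**Step 4: that agent has regret close to $1$.** Relabel so that $g_2\le\eta$. Agent 1 then has $r_P\ge1-\eta\ge r_Q$, so $q_1\le M^{-24}$. In particular, $q_1,q_2\le\frac12$.

Put $a_k=s_l/(6T_k)$, so that $s_k=\rho\,o_ke^{a_k}$. By (11), $a_1a_2\le2$. Some agent $k$ thus has $a_k\le\sqrt2$, and so $s_k\le5\rho$. For its opponent $l$ there are two cases.

- If $T_l\le1/(24\ell)$, then (c) gives $s_l\le2/M$.
- Otherwise $a_l\le20\rho\ell\le40\theta$, and so $s_l\le e^{40\theta}\rho$.

In both cases $s_1s_2=O(\ell^{-2})$. The payoff of agent 2 therefore satisfies
$$u_2\le g_2+s_1s_2/6=O(\ell^{-2}).$$
By deviating to $Q$, agent 2 would receive at least $(1-\eta)(1-M^{-24})$. Its regret is thus $1-O(\ell^{-2})$.

Finally, each agent has at most $18M^{25}$ actions. Taking $M=\lfloor(n/18)^{1/25}\rfloor$ gives $\ell=\Theta(\ln n)$ and completes the proof. ∎
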